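\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\X}{\mathcal S}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbf E}
\newcommand{\y}{\mathbf y}
\newcommand{\eps}{\varepsilon}
\newcommand{\Iso}{\operatorname{Iso}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}[1]{\|#1\|_{\mathrm{Lip}}}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}

\title{$\eta$-Mixing as a Sufficient Condition for\\
Gaussian Isoperimetry above a Subpolynomial Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich proved that $\eta$-mixing measures $P$ on $\Psi$-dominated metric
spaces $(\X^n,\rho_n)$ form a normal L\'evy family. From the same hypotheses we
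derive the Gaussian isoperimetric inequality
\[
\Phi^{-1}(P(A_r))\ \ge\ \Phi^{-1}(P(A))+\frac{r}{\sigma+\eps\sqrt n},
\]
where $\sigma$ is the largest standard deviation of a function that is
$1$-Lipschitz in the Hamming metric. It holds whenever $P(A)$ and $1-P(A_r)$ are
at least $e^{-K}$ and $r$ exceeds a threshold, which is $n^{o(1)}$ for fixed
$K$, $\eps$ and mixing constant. In the Hamming metric the inequality is
asymptotically attained for every $\eta$-mixing family with $\sigma$ of order
$\sqrt n$. This identifies the limiting concentration function of each such family.
\end{abstract}

\section{Introduction}
\subsection{Background}

On the sphere, in Gauss space and on the discrete cube, concentration of measure
follows from an isoperimetric inequality. Such an inequality gives the least
rate at which the $r$-fattening $A_r$ of a set $A$ gains mass, even for very
small $r$. A concentration inequality says only that little mass remains
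outside $A_r$ once $r$ is large.

For dependent sequences, the general theory consists of inequalities of the
second kind. It was opened by Marton~\cite{Mar} and developed by
Samson~\cite{Sam}, Kontorovich and Ramanan~\cite{KR}, and Chazottes, Collet,
K\"ulske and Redig~\cite{CCKR}. Our starting point is the main theorem of
Kontorovich~\cite[Theorem 7.1]{Kon}. Let $\Delta_n$ be the matrix of
$\eta$-mixing coefficients of a measure $P$ on $\X^n$ and put
$H=\|\Delta_n\|_\infty$. If $f$ is $1$-Lipschitz for a $\Psi$-dominated metric,
that theorem gives
\begin{equation}\label{eq:kon}
P\{|f-\E f|>t\}\le 2\exp\Big(-\frac{t^2}{2nH^2}\Big).
\end{equation}
Coupling arguments improve the exponent to $2t^2/(nH^2)$ and allow weights and
other coupling matrices; see Paulin~\cite{Pau} and Kontorovich and
Raginsky~\cite{KRag}. Recent work on Gaussian concentration
bounds includes~\cite{CCR,CGT}. A bound of this type cannot show that a set of
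measure $\frac12$ gains any mass when it is fattened by $o(\sqrt n)$.

Isoperimetric results are available under more structure. For product
measures there are the theorems of Harper~\cite{Har}, Bobkov~\cite{Bob}, and
Bobkov and G\"otze~\cite{BG}. Closest to our result is the work of Alon, Boppana
and Spencer~\cite{ABS}. They introduced the \emph{spread constant}, the largest
variance of a $1$-Lipschitz function, and showed that it governs the logarithmic
asymptotics of the concentration function of the powers of a graph when
$\sqrt n\ll r\ll n$. Beyond product measures, Zegarlinski~\cite{Zeg} obtained a
Bobkov-type inequality for strongly mixing Gibbs measures, and Chen, Chen and
Zhang~\cite{CCZ} proved discrete isoperimetric inequalities under a
Dobrushin-type condition with bounded marginals. An $\eta$-mixing measure need
not satisfy such conditions. Its support may contain no two adjacent points.

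We show that the hypotheses of~\eqref{eq:kon} already imply a Gaussian
isoperimetric inequality. Let $\sigma(P)^2$ be the spread constant of $P$ in the
Hamming metric, which is at most $nH^2/4$, and let
\[
\Lambda_n=\exp\sqrt{\log n\,\log\log n}=n^{o(1)} .
\]
Theorem~\ref{thm:main} states that for $n\ge16$, $K\ge1$, $0<\eps\le1$ and
$P(A)\ge e^{-K}$,
\[
P(A_r)\ge\min\Big\{1-e^{-K},\
\Phi\Big(\Phi^{-1}(P(A))+\frac r{\sigma(P)+\eps\sqrt n}\Big)\Big\}
\quad\text{if }\ r\ge\Big(\frac{HK\Lambda_n}{\eps}\Big)^C ,
\]
where $C$ is absolute. We assume no stationarity, no Markov structure, no lower
bound on conditional probabilities, and no mixing rate beyond the value of $H$.

For bounded $H$ and large $n$, this strengthens~\eqref{eq:kon} in three ways.
The tail estimate becomes an isoperimetric inequality. The smallest radius at
which it is informative falls from order $\sqrt n$ to $n^{o(1)}$. Finally, in
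the Hamming metric the constant is asymptotically the best one for the given
measure, provided $\sigma(P)$ has order $\sqrt n$. An example in
\S\ref{sec:ex} shows that the bound on martingale differences
behind~\eqref{eq:kon} does not by itself imply our inequality.

\subsection{Paper outline}

Conventions are set in \S\ref{sec:not}, and \S\ref{sec:mix} recalls the mixing
and metric conditions. The main difficulty is that a thin shell $A_r\setminus A$
is a rare event, so approximating $P$ by a product measure with a small additive
error tells us nothing about it. In \S\ref{sec:dec} and \S\ref{sec:rare} we show
that $P$ can be cut into independent blocks with a small \emph{relative} error,
if sets are fattened slightly. Isoperimetry for independent blocks is treated in
\S\ref{sec:iso}, and the main theorem is proved in \S\ref{sec:main}.
Consequences, optimality and examples appear in \S\ref{sec:app}, and
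\S\ref{sec:disc} records what remains open.

\section{Notation and technicalities}\label{sec:not}

We write $x_i^j=(x_i,\dots,x_j)$, $|x|$ for the length of a string, and $xy$ for
concatenation. The coordinate process is $X$, the marginal of $P$ on an interval
$J$ is $P_J$, and $Pf=\int f\,dP$. Total variation is normalized so that
$\TV{P-Q}\le1$. Unless another metric is named, distances, Lipschitz constants
and fattenings $A_r=\{x:d(x,A)\le r\}$ refer to the unnormalized Hamming metric
$d$. We put
\[
W(P,Q)=\sup_{\Lip f\le1}|Pf-Qf|,\qquad
\sigma(P)^2=\sup_{\Lip f\le1}\Var_Pf .
\]
A measure is \emph{$s$-subgaussian} if
$\E e^{\lambda(f-\E f)}\le e^{\lambda^2s^2/2}$ for all real $\lambda$ and all
$1$-Lipschitz $f$.

The standard normal density and distribution function are $\varphi$ and $\Phi$,
and $\bar\Phi=1-\Phi$. The letter $C$ denotes absolute constants, which may
change from one occurrence to the next. We take $n\ge16$ whenever $\Lambda_n$
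appears. Then $\Lambda_n\ge\max(5,\log n)$, so constants and logarithms can be
absorbed into powers of $\Lambda_n$.

For countable $\X$, call a prefix $x$ \emph{admissible} if it has positive
probability, and let $P_x$ be the law of $X$ given $X_1^{|x|}=x$. Nothing more
is needed in that case.

The proofs also cover a standard Borel space $\X$ with $P\ll\mu^n$ for a
$\sigma$-finite $\mu$, as in~\cite{Kon}. Sets and functions are then Borel, and
we use two conventions. First, the conditional laws take values in separable
$L_1$ spaces. After discarding null sets of prefixes, the essential
suprema in~\eqref{eq:eta} therefore become suprema over the remaining, admissible,
prefixes, and almost every continuation of an admissible prefix is admissible.
Second, we identify $\X$ with a compact metric space. Hamming fattenings of
$\sigma$-compact sets are then $\sigma$-compact. Before bounding the measure of
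a fattening from below, we may pass to a $\sigma$-compact subset of equal measure.

\section{$\eta$-mixing and $\Psi$-dominance}\label{sec:mix}
\subsection{The mixing condition}

For $1\le i<j\le n$, let
\begin{equation}\label{eq:eta}
\bar\eta_{ij}=\operatorname*{ess\,sup}_{x\in\X^{i-1},\,w,w'\in\X}
\TV{P_{xw}(X_j^n\in\cdot)-P_{xw'}(X_j^n\in\cdot)},\qquad
\|\Delta_n\|_\infty=\max_i\Big(1+\sum_{j>i}\bar\eta_{ij}\Big).
\end{equation}
A family of measures is \emph{$\eta$-mixing} if these norms are bounded in $n$.
Write $P\in\M_n(H)$ if $\|\Delta_n\|_\infty\le H$. This bound survives
conditioning on an admissible prefix, deleting final coordinates, and appending
constant coordinates. Since $\bar\eta_{ij}$ is nonincreasing in $j$,
\begin{equation}\label{eq:decay}
\bar\eta_{ij}\le H/(j-i+1).
\end{equation}
We use one known fact about these measures. For $P\in\M_n(H)$ and admissible
$xw,xw'$,
\begin{equation}\label{eq:mart}
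|P_{xw}f-P_{xw'}f|\le H\Lip f .
\end{equation}
This is proved in~\cite{KR}. On general spaces it follows from Goldstein's
maximal coupling~\cite{Gol}, under which the two sequences differ at position
$j$ with probability at most $\bar\eta_{ij}$; see~\cite[\S5.2]{KRag}. By
Hoeffding's lemma, $P$ is $\frac12H\sqrt n$-subgaussian. In particular
$\sigma(P)\le\frac12H\sqrt n$.

\begin{lem}\label{lem:blocks}
Let $P\in\M_n(H)$. For every interval $J$, the marginal $P_J$ is
$H\sqrt{|J|}$-subgaussian. For disjoint intervals $J_q$ we have
$\sum_q\sigma(P_{J_q})^2\le\sigma(P)^2$.
\end{lem}
\begin{proof}
Let $f$ be a $1$-Lipschitz function of the $k$ coordinates in $J$. Its martingale
differences vanish after $J$. On $J$ and the $k$ preceding positions, their
conditional ranges have length at most $H$. At position $\min J-l$ with $l>k$,
the length is at most $kH/l$, by~\eqref{eq:decay}. The squared lengths sum to at
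most $3kH^2$, and Hoeffding's lemma gives the first claim.

If $f_q$ is a $1$-Lipschitz function of the coordinates in $J_q$, then
$\sum_q\pm f_q$ is $1$-Lipschitz. Its variance, averaged over all choices of
signs, is $\sum_q\Var f_q$.
\end{proof}

\subsection{The metric condition}

We need only two features of the definition of a $\Psi$-dominated family
$(\rho_n)$ in~\cite[\S6]{Kon}. The first is that deleting a coordinate on which
two strings agree does not change their distance. The second is the case $n=1$
of the dominance inequality: $\int fg\,d\mu\le\int f_+\,d\mu$ for integrable $f$
and $\rho_1$-Lipschitz $g:\X\to[0,\operatorname{diam}\X]$ with constant at most $1$.
Constant functions $g$ show that $\operatorname{diam}\X\le1$. Changing one
coordinate at a time then gives
\begin{equation}\label{eq:subham}
\rho_n\le d .
\end{equation}
Thus $\rho_n$-fattenings contain Hamming fattenings, and it is enough to study
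the latter.

\section{Decoupling the past from the future}\label{sec:dec}
\subsection{Decoupling on average}

\begin{lem}\label{lem:avg}
Let $P\in\M_n(H)$, and let $0\le t\le n$, $k\ge0$, $N\ge1$ be integers. Put
$Z=X_1^t$. Let $\nu_x$ be the law of $X_{t+k+1}^n$ under $P_x$, and let
$\nu=\nu_\emptyset$. Suppose that $g(z,\xi)$ and $u(\xi)$ take values in $[0,1]$
and that $g$ is $\lambda$-Lipschitz in $z$. Then
\begin{align}
\Big|\E\int g(Z,\xi)\,(\nu_Z^{\otimes N}-\nu^{\otimes N})(d\xi)\Big|
&\le\lambda NH^2\log n+\frac{N(N-1)H^2}{k+1},\label{eq:avg1}\\
\E\,\big|\nu_Z^{\otimes N}u-\nu^{\otimes N}u\big|
&\le\frac{NH}{\sqrt{k+1}}+\frac{N(N-1)H^2}{k+1}.\label{eq:avg2}
\end{align}
\end{lem}
\begin{proof}
We may assume $t+k<n$, since otherwise both left sides vanish. For $i\le t$ put
$e_i=\bar\eta_{i,t+k+1}$. By~\eqref{eq:decay},
\[
\sum_i e_i\le H\log n,\qquad \sum_i e_i^2\le H^2/(k+1).
\]
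Let $\E_i$ denote expectation given $X_1^i$, and let $\mu_i$ be the corresponding
conditional law of $Z$. Put $\nu_i=\nu_{X_1^i}$ and $\zeta_i=\nu_i^{\otimes N}$.
Primes indicate that $X_i$ has been replaced by an independent copy, given
$X_1^{i-1}$. Then $\TV{\zeta_i-\zeta_i'}\le Ne_i$.

Apply Taylor's formula to $s\mapsto(\nu_{i-1}+s(\nu_i-\nu_{i-1}))^{\otimes N}$ on
$[0,1]$. The linear term has conditional mean zero, and the second derivative
has total absolute mass at most $N(N-1)(2e_i)^2$. Hence
\begin{equation}\label{eq:drift}
\TV{\E_{i-1}\zeta_i-\zeta_{i-1}}\le N(N-1)e_i^2 .
\end{equation}
Since $\E_{i-1}\mu_i=\mu_{i-1}$,
\[
\E_{i-1}(\mu_i\otimes\zeta_i)-\mu_{i-1}\otimes\zeta_{i-1}
=\tfrac12\E_{i-1}\big[(\mu_i-\mu_i')\otimes(\zeta_i-\zeta_i')\big]
+\mu_{i-1}\otimes(\E_{i-1}\zeta_i-\zeta_{i-1}).
\]
By~\eqref{eq:mart}, the integral of $g(\cdot,\xi)$ against $\mu_i-\mu_i'$ is at
most $\lambda H$ in absolute value, for every $\xi$. So the integral of $g$
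against the right side is at most $\lambda HNe_i+N(N-1)e_i^2$ in absolute value.
Taking expectations and summing over $i$ gives~\eqref{eq:avg1}.

In the Doob decomposition of $(\zeta_iu)$, the martingale increments are bounded
by $Ne_i$ and the predictable increments by~\eqref{eq:drift}. Orthogonality of
the former gives~\eqref{eq:avg2}.
\end{proof}

Taking $N=1$ and $k=0$ in~\eqref{eq:avg1} and rescaling $g$, we obtain
\begin{equation}\label{eq:onecut}
W\big(P,\ P_{[1,t]}\otimes P_{[t+1,n]}\big)\le H^2\log n .
\end{equation}

\subsection{Decoupling outside a rare event}

For any string $x$ of length at most $n$, admissible or not, define
\[
f^P(x)=\int f(x\,y_{|x|+1}^n)\,P(dy).
\]
Here the future is drawn without regard to $x$. On strings of a given length,
$f^P$ therefore inherits the Lipschitz constant of $f$, which $x\mapsto P_xf$
need not do. We show that the two are close except on a very rare set of pasts.

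\begin{thm}\label{thm:fresh}
Let $P\in\M_n(H)$, $K\ge1$, $0<\delta\le1$ and $B=HK\Lambda_n/\delta$. If
$f:\X^n\to[0,1]$ is $\lambda$-Lipschitz with $\lambda\le B^{-C}$, then
\[
P\Big\{\max_{0\le t\le n}\big|P_{X_1^t}f-f^P(X_1^t)\big|>\delta\Big\}\le e^{-K}.
\]
\end{thm}

The proof borrows from splitting methods for rare events (see~\cite{AV}). If bad
pasts were not very rare, one could nearly be assembled from a few pieces of
independent samples. There are too few such assemblies for any of them to be bad.

\begin{proof}
Fix $0<T<n$. Let $G$ be the set of admissible $z\in\X^T$ with
$P_zf-f^P(z)>\delta$, and let $\ell_0=\lceil2K+\log_2(2n)\rceil$. By a union
bound over $T$ and over $f$ and $1-f$, it is enough to show $P(G)<2^{-\ell_0}$. Put
\[
b=\lceil\log\Lambda_n\rceil,\qquad c=1+\frac{3+\log_2(b+1)}b,\qquad
m=\big\lceil c^{\lceil\log_2n\rceil}\ell_0\big\rceil .
\]
Then $2^b\le2\Lambda_n$. Also $m\le B^C$, because
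$(c-1)\log n\le C\log\Lambda_n$. Given positive integers $M,k$, put $N=(m+1)M$ and
\[
\gamma=6\lambda k+2^b\gamma_0,\qquad
\gamma_0=\frac1M+\frac{NH}{\sqrt k}+\frac{2N^2H^2}k+\lambda NH^2\log n .
\]
Choose $M$, then $k$, then the lower bound on $1/\lambda$ as successively larger
absolute powers of $B$, rounded up, so that
\begin{equation}\label{eq:param}
\sqrt{m\log((n+1)M)/M}<\delta/2,\qquad m\gamma\le\delta/2 .
\end{equation}

\emph{Step 1: splicing.} Let $\y=(y^{(1)},\dots,y^{(N)})$ be a list of strings in
$\X^n$, divided into batches $I_0,\dots,I_m$ of size $M$. For $|x|=T$ define
\[
\Theta_0(x,\y)=\Big(\frac1M\sum_{q\in I_0}f\big(x\,(y^{(q)})_{T+1}^n\big)-f^P(x)\Big)_+ ,
\]
and put $\Theta_0(x,\y)=0$ for $|x|<T$. For $1\le j\le m$ define
\[
\Theta_j(x,\y)=\max_{|x|\le t\le T}\ \max_{q\in I_j}\
\Theta_{j-1}\big(x\,(y^{(q)})_{|x|+1}^t,\ \y\big).
\]
These functions take values in $[0,1]$, are nondecreasing in $j$, and are
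$2\lambda$-Lipschitz in $x$. The function $\Theta_j(x,\cdot)$ depends only on the
batches $I_0,\dots,I_j$ and on the positions after $|x|$. Altering all the
strings of $\y$ on one common set of $k$ positions changes it by at most
$2\lambda k$.

For admissible $x$ with $|x|\le T$, let
\[
\theta_j(x)=\int\Theta_j(x,\y)\,P_x^{\otimes N}(d\y),\qquad
\R_j=\{x:\theta_j(x)\ge\delta-j\gamma\}.
\]
The sets $\R_j$ increase with $j$, and $G\subset\R_0$ by Jensen's inequality.

Condition on the batches $I_1,\dots,I_m$. Then $\Theta_m(\emptyset,\y)$ is the
maximum of zero and at most $((n+1)M)^m$ centered averages of $M$ independent
$[0,1]$-valued variables. Hoeffding's lemma and~\eqref{eq:param} give
\[
\theta_m(\emptyset)\le\sqrt{m\log((n+1)M)/M}<\delta/2\le\delta-m\gamma .
\]
Thus $\emptyset\notin\R_m$.

\emph{Step 2: two rules.} Let $j<m$ and let $x$ be admissible. We claim:
\begin{itemize}
\item[(a)] if $P_x\{X_1^t\in\R_j\}\ge2^{-b}$ for some $t\in[|x|,T]$, then $x\in\R_{j+1}$;
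\item[(b)] if $xw\in\R_j$ for some symbol $w$, then $x\in\R_{j+1}$.
\end{itemize}
In case (b) set $t=|x|+1$. In both cases we use the notation of
Lemma~\ref{lem:avg} for the measure $P_x$. For $z\in\X^t$, let $\Theta'(z,\xi)$ be
the value of $\Theta_j(z,\y)$ after the positions in $(t,t+k]$ of all the strings
have been overwritten with a fixed symbol. Here $\xi$ is the list of their tails
after position $t+k$. We have $|\Theta'-\Theta_j|\le2\lambda k$.

For (b), observe that
$\Theta_{j+1}(x,\y)\ge\Theta_j(xw,\y)-2\lambda$ and that
$\TV{\nu^{\otimes N}-\nu_{xw}^{\otimes N}}\le NH/k$. Passing through $\Theta'$, we get
\[
\theta_{j+1}(x)\ge\theta_j(xw)-2\lambda-4\lambda k-NH/k\ge\theta_j(xw)-\gamma .
\]

For (a), let $Z^{(1)},\dots,Z^{(M)}$ be independent copies of $Z$, and put
\[
u(\xi)=\E\max_{q\le M}\Theta'(Z^{(q)},\xi),\qquad
g(z,\xi)=(\Theta'(z,\xi)-u(\xi))_+ .
\]
The batch $I_{j+1}$ is independent of the earlier batches, so
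$\theta_{j+1}(x)\ge\nu^{\otimes N}u-2\lambda k$. For each fixed $\xi$, Jensen's
inequality and exchangeability give
\[
\E g(Z,\xi)\le\E\Big(\Theta'(Z,\xi)-\max_{q\le M}\Theta'(Z^{(q)},\xi)\Big)_+\le\frac1{M+1}.
\]
On the event $\{Z\in\R_j\}$, the inequality $\Theta'\le u+g$ yields
\[
\delta-j\gamma-2\lambda k-\nu^{\otimes N}u\ \le\
\big|\nu_Z^{\otimes N}u-\nu^{\otimes N}u\big|+\int g(Z,\xi)\,\nu_Z^{\otimes N}(d\xi).
\]
The right side is nonnegative, and its mean is at most $\gamma_0$ by
Lemma~\ref{lem:avg}. The left side is constant, and the event has probability at
least $2^{-b}$. So the left side is at most $2^b\gamma_0$, and (a) follows.

\emph{Step 3: bisection.} We prove the following statement by induction on $h\ge0$.
\begin{quote}
Let $\ell\ge1$ be an integer with $j+c^h\ell\le m$, let $x$ be admissible, and let
$|x|\le t\le\min(T,|x|+2^h)$. If $P_x\{X_1^t\in\R_j\}\ge2^{-\ell}$, then
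$x\in\R_{j+\lfloor c^h\ell\rfloor}$.
\end{quote}
The case $h=0$ follows from (b), and the case $\ell\le b$ from (a). Otherwise,
choose $s\in[|x|,t]$ within $2^{h-1}$ of both endpoints, and let
$v=P_{X_1^s}\{X_1^t\in\R_j\}$. Under $P_x$ the mean of $v$ is at least $2^{-\ell}$.
One of the ranges $(2^{-\ell_2},2^{1-\ell_2}]$, $1\le\ell_2\le\ell+1$, contributes
at least $2^{-\ell-1}/(\ell+1)$ to that mean. For this $\ell_2$,
\[
P_x\{v\ge2^{-\ell_2}\}\ge2^{-\ell_1},\qquad
\ell_1=\ell+2-\ell_2+\lceil\log_2(\ell+1)\rceil\ge1 .
\]
Since $\ell>b$, we have $\ell_1+\ell_2\le c\ell$. Apply the induction hypothesis
between $s$ and $t$ with $\ell_2$, and then between $|x|$ and $s$ with $\ell_1$.
The index rises by at most $c^{h-1}(\ell_1+\ell_2)\le c^h\ell$, as required.

If $P(G)\ge2^{-\ell_0}$, this statement with $x=\emptyset$, $j=0$ and $t=T$ puts
$\emptyset$ in $\R_m$. That contradicts Step 1.
\end{proof}

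\section{Comparison of rare events}\label{sec:rare}

The next theorem turns closeness in $W$ into a multiplicative comparison, when
both measures are $\eta$-mixing. Its proof is a stopping-time iteration in the
manner of John and Nirenberg~\cite{JN}.

\begin{thm}\label{thm:rare}
Let $P,Q\in\M_n(H)$ with $W(P,Q)\le D$, where $D\ge1$. Let $K\ge1$,
$0<\delta\le1$ and $r\ge(DHK\Lambda_n/\delta)^C$. Then every $A\subset\X^n$ satisfies
\[
P(A_r)\ge(1-\delta)Q(A)-e^{-K}.
\]
\end{thm}
\begin{proof}
Put $m=\lceil2K\rceil+2$, $\tau=2^{-m}$ and $\gamma=\delta/(8m)$. Choose $\ell$, an
absolute power of $DHK\Lambda_n/\delta$, with two properties. First,
$\max(H,D)\le\gamma\ell$. Second, Theorem~\ref{thm:fresh} applies to
$1/\ell$-Lipschitz functions with accuracy $\gamma$ and exceptional probability
at most $\tau$. We show by induction on $j$ that
\begin{equation}\label{eq:JN}
P(A_{j\ell})\ge(1-8\gamma)^jQ(A)-2^{-j}-2\tau\qquad\text{for all }A.
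\end{equation}
The case $j=m$ proves the theorem, and the case $j=0$ is trivial.

Assume~\eqref{eq:JN} for $j$. For nonempty $A$, put
\[
f=\big(1-d(\cdot,A)/\ell\big)_+,\qquad
g=\min\big\{1,\big(1+j-d(\cdot,A)/\ell\big)_+\big\}.
\]
If $Qf\ge\frac12-\gamma$, then $P(A_\ell)\ge Qf-\gamma\ge(1-8\gamma)Q(A)$, which is
enough.

Otherwise, stop the $Q$-martingale $Q_{X_1^t}f$ when it first reaches
$\frac12-\gamma$ or more. Its increments are at most $\gamma$ by~\eqref{eq:mart}, so its
value at that time is at most $\frac12$. It does stop almost surely on $A$, where
$f=1$. Hence it stops with probability at least $2Q(A)$. By
Theorem~\ref{thm:fresh} for $Q$, the set
\[
U=\big\{y:\max_tf^Q(y_1^t)\ge\tfrac12-2\gamma\big\}
\]
has $Q(U)\ge2Q(A)-\tau$.

If $d(x,y)\le j\ell$, then $g(x_1^tz)\ge f(y_1^tz)$ for all $t$ and $z$. So for each
$x\in U_{j\ell}$ there is a $t$ with $g^Q(x_1^t)\ge\frac12-2\gamma$. Since
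$W(P,Q)\le\gamma\ell$, also $g^P(x_1^t)\ge\frac12-3\gamma$. By
Theorem~\ref{thm:fresh} for $P$, the martingale $P_{X_1^t}g$ reaches
$\frac12-4\gamma$ with probability at least $P(U_{j\ell})-\tau$. Doob's maximal
inequality gives
\[
P(A_{(j+1)\ell})\ge Pg\ge\tfrac12(1-8\gamma)\big(P(U_{j\ell})-\tau\big).
\]
Applying~\eqref{eq:JN} to $U$ completes the induction.
\end{proof}

Call two measures $\mu,\pi$ \emph{$(r,\delta,\tau)$-comparable} if, for all $A$,
\[
\mu(A_r)\ge(1-\delta)\pi(A)-\tau\qquad\text{and}\qquad
\pi(A_r)\ge(1-\delta)\mu(A)-\tau .
\]

\begin{cor}\label{cor:cut}
Let $P\in\M_n(H)$, $K\ge1$ and $0<\delta\le1$. Partition an interval $J$ into
intervals $J_1,\dots,J_p$. If $r\ge(pHK\Lambda_n/\delta)^C$, then $P_J$ and
$P_{J_1}\otimes\dots\otimes P_{J_p}$ are $(r,\delta,e^{-K})$-comparable.
\end{cor}
\begin{proof}
By adding at most two intervals and considering cylinder sets, we may assume
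$J=[1,n]$. We have no direct bound on the mixing coefficients of the product of
the marginals, so we pass to a larger alphabet.

Let $P'$ be the law of $p$ independent copies of $X$, read as one sequence over
$\X^p$. Then $P'\in\M_n(pH)$. Let $\Pi$ be the product of the marginals of $P'$ on
$J_1,\dots,J_p$. Detaching these intervals one at a time from the right and
using~\eqref{eq:onecut}, we get $W(P',\Pi)\le p^3H^2\log n$.

Now exchange the first and the $q$th components at every position of $J_q$, for
each $q$. This map is an isometry that preserves $\Pi$. It acts by a bijection at
each position, so it preserves the mixing coefficients too. The image $Q'$ of
$P'$ therefore lies in $\M_n(pH)$, and $W(P',Q')\le2p^3H^2\log n$. The first
component has law $P$ under $P'$ and law $\bigotimes_qP_{J_q}$ under $Q'$. Apply
Theorem~\ref{thm:rare} in both directions to sets that depend only on that
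component.
\end{proof}

\section{Isoperimetry at a fixed radius}\label{sec:iso}
\subsection{Definition}

Let $I=\varphi\circ\Phi^{-1}$ on $[0,1]$. This function is concave, with
$I'=-\Phi^{-1}$ and $I''=-1/I$. It satisfies
\begin{equation}\label{eq:Ifacts}
|I'(u)|\min(u,1-u)\le I(u)\le\sqrt{u(1-u)} .
\end{equation}
The first bound comes from concavity. The second holds because $I(u)$ is the
covariance of a standard normal variable with the indicator of a half-line of
measure $u$.

Throughout this section, fix $L\ge1$ and put $\omega=\varphi(L)$. Since
$\max(I,\omega)$ is $L$-Lipschitz,
\begin{equation}\label{eq:Ilip}
|I(u)-I(v)|\le L|u-v|+\omega .
\end{equation}
We say that a probability measure $\mu$ on a Hamming space satisfies
$\Iso(R,S,\tau)$ if
\[
I(\mu(A))\le S\,\mu(A_R\setminus A)+\tau\qquad\text{for all }A .
\]
This property implies
\begin{equation}\label{eq:shift}
\mu(A_R)\ge\Phi\Big(\Phi^{-1}(\mu(A))+\frac1{S+L}\Big)-\frac{\tau+\omega}S .
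\end{equation}
Indeed, write the first term on the right as $\mu(A)+\beta$. The mean value
theorem and~\eqref{eq:Ilip} give $(S+L)\beta\le I(\mu(A))+L\beta+\omega$,
and~\eqref{eq:shift} follows.

\subsection{Many independent blocks}

The first lemma adapts the induction of Bobkov~\cite{Bob}, in the submartingale
form used by Barthe and Maurey~\cite{BM}.

\begin{lem}\label{lem:many}
There is an absolute constant $C_1\ge1$ with the following property. Let
$\mu_1,\dots,\mu_p$ be $s$-subgaussian, let $w\ge s$ and $R>2a>0$, and put
\[
V^2=\sum_{j=1}^p\Big(\sigma(\mu_j)^2+\frac{C_1s^3}w\Big),\qquad
S=\frac{V+4w}{R-2a}+L .
\]
Then $\pi=\bigotimes_j\mu_j$ satisfies $\Iso(R,S,\omega+Se^{-a/(2w)})$.
\end{lem}
\begin{proof}
Let $A\ne\emptyset$, $f=d(\cdot,A)$ and $\chi(z)=1/(1+e^{-z})$. Let $F_j(y)$ be the
conditional expectation of $\chi((y-f)/w)$ given the first $j$ blocks, and put
$D_j=\partial_yF_j$. The logarithms of $\chi$, $1-\chi$ and $\chi'$ are
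$1$-Lipschitz. Hence those of $F_j$, $1-F_j$ and $D_j$ are $1/w$-Lipschitz in $y$.
By~\eqref{eq:Ifacts}, so is $\log I(F_j)$.

Fix $y$ and the first $j-1$ blocks. Regard $U=F_j(y)$ and $D=D_j(y)$ as functions
of the $j$th block $x$, with means $\bar U=F_{j-1}(y)$ and $\bar D=D_{j-1}(y)$. For
$0<u<1$, define $q_u(x)$ by $F_j(q_u(x);x)=u$. Independence gives
$F_j(y';x')\le F_j(y'+d(x,x');x)$ for all $y'$, so $q_u$ is $1$-Lipschitz. It is
continuous in $u$, and $q_u-w\chi^{-1}(u)$ is uniformly bounded. We may therefore
choose $u$ with $\E q_u=y$. Both
\[
\zeta=q_u-y\qquad\text{and}\qquad\zeta'=w(\log D-\E\log D)
\]
are centered and $1$-Lipschitz, and $D\le\bar De^{\zeta'/w}$ by Jensen's
inequality. The logarithmic Lipschitz bounds give
\[
|U-u|\le|\zeta|De^{|\zeta|/w},\qquad
|U-u|\le\min(u,1-u)\,(e^{|\zeta|/w}-1).
\]
They also show that $I\ge I(u)e^{-|\zeta|/w}$ between $u$ and $U$.

Combine Taylor's formula at $u$ with $I(\bar U)\le I(u)+I'(u)(\bar U-u)$
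and~\eqref{eq:Ifacts}. The result is
\[
0\le I(\bar U)-\E I(U)\le\frac{\bar D^2}{2I(u)}\,
\E\big[\zeta^2e^{(3|\zeta|+2|\zeta'|)/w}\big],\qquad
I(\bar U)\le I(u)\,\E e^{|\zeta|/w}.
\]
The subgaussian bounds and $w\ge s$ give $\E e^{|\zeta|/w}\le1+Cs/w$, and they
bound the expectation in square brackets by $\E\zeta^2+Cs^3/w$. As
$\E\zeta^2\le\sigma(\mu_j)^2\le s^2$, we conclude that
\[
I(\bar U)^2-(\E I(U))^2\le\big(\sigma(\mu_j)^2+C_1s^3/w\big)\bar D^2 .
\]
Let $V_j^2$ be the $j$th partial sum of $V^2$. By convexity of the Euclidean norm,
\[
\E\sqrt{I(U)^2+V_j^2D^2}\ \ge\ \sqrt{(\E I(U))^2+V_j^2\bar D^2}\ \ge\
\sqrt{I(\bar U)^2+V_{j-1}^2\bar D^2}.
\]
Iterating over $j$ and using~\eqref{eq:Ifacts}, we obtain
\[
I(F_0(y))\le\E\Big[e^{-|y-f|/(2w)}+\frac Vw\,\chi'\Big(\frac{y-f}w\Big)\Big].
\]

Integrate over $y\in[a,R-a]$. The bracket integrates to at most $4w+V$, and off
the shell $A_R\setminus A$ to at most $(4w+V)e^{-a/(2w)}$. Put
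$\beta=\pi(A_R\setminus A)+e^{-a/(2w)}$. Then some $y\in[a,R-a]$ has
$I(F_0(y))\le(V+4w)\beta/(R-2a)$. For every such $y$ we have
$|F_0(y)-\pi(A)|\le\beta$. Now apply~\eqref{eq:Ilip}.
\end{proof}

\subsection{Two independent blocks}

The point of the next lemma is that the radius $R$ does not grow. We use
Bobkov's inequality~\cite{Bob}: for Lipschitz $g:\mathbb R\to[0,1]$,
\begin{equation}\label{eq:bobkov}
I\Big(\int g\,d\Phi\Big)\le\int\sqrt{I(g)^2+(g')^2}\,d\Phi .
\end{equation}

\begin{lem}\label{lem:two}
Suppose that $\mu_i$ satisfies $\Iso(R,S_i,\tau)$ for $i=1,2$, where $S_i\ge6L$ and
$\tau\ge\omega$. Then $\pi=\mu_1\otimes\mu_2$ satisfies $\Iso(R,S,7\tau)$ with
$S=\sqrt{S_1^2+S_2^2}+3L$.
\end{lem}
\begin{proof}
Assume $S_2\ge S_1$, so that $S\le2S_2$. Put $h=1/(S_2+L)$ and
$\tau_1=(\tau+\omega)/S_2$. Writing $A^x$ for the section of $A$ at a point $x$ of
the first factor, define
\[
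\psi(x)=\Phi^{-1}(\mu_2(A^x)),\qquad
\psi^+(x)=\Phi^{-1}\big(\min\{1,\mu_2((A_R)^x)+\tau_1\}\big).
\]
By~\eqref{eq:shift}, $\psi^+\ge\psi+h$. Also $\psi^+(x)\ge\psi(x')$ whenever
$d(x,x')\le R$. For $G(y)=\mu_1\{\psi>y\}$ and $\beta(y)=\mu_1\{\psi^+>y\}-G(y)$,
these two facts give
\[
G(y-h)-G(y)\le\beta(y),\qquad I(G(y))\le S_1\beta(y)+\tau .
\]
Moreover, $\int G\,d\Phi=\pi(A)$ and $\int\beta\,d\Phi\le\pi(A_R\setminus A)+\tau_1$.

Let $g(y)=h^{-1}\int_{y-h}^yG$. Then $0\le g-G\le\beta$, and
$|g'|\le(S_2+L)\beta$ almost everywhere. By~\eqref{eq:Ilip},
$I(g)\le(S_1+L)\beta+\tau+\omega$. Applying~\eqref{eq:Ilip} once more and
then~\eqref{eq:bobkov}, we get
\[
I(\pi(A))\le\Big(\sqrt{(S_1+L)^2+(S_2+L)^2}+L\Big)\int\beta\,d\Phi+\tau+2\omega
\le S\,\pi(A_R\setminus A)+3\tau+4\omega .\qedhere
\]
\end{proof}

\subsection{Passing to a comparable measure}

\begin{lem}\label{lem:transfer}
Let $\pi$ satisfy $\Iso(R,S,\tau)$, and let $\mu$ and $\pi$ be
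$(r,\delta,\tau_0)$-comparable. Suppose $\delta\le\frac14$ and
$(S+L)\tau_0\le\omega\le\tau$. Then $\mu$ satisfies
$\Iso\big(R+2r,\ (1-\delta)^{-2}S+L,\ 7\tau\big)$.
\end{lem}
\begin{proof}
Let $\beta=\mu(A_{R+2r}\setminus A)$. The $r$-fattening of $A_{R+r}\setminus A_r$
lies in $A_{R+2r}\setminus A$. Hence
\[
I(\pi(A_r))\le S(\beta+\tau_0)/(1-\delta)+\tau .
\]
Comparability, applied to $A$ and to the complement of $A_{2r}$, gives
\[
(1-\delta)\mu(A)-\tau_0\le\pi(A_r)\le(1-\delta)(\mu(A)+\beta)+\delta+\tau_0 .
\]
So $\pi(A_r)$ is within $\tau_0$ of $(1-\delta)u+\delta v$ for some
$u\in[\mu(A),\mu(A)+\beta]$ and $v\in[0,1]$. Concavity and~\eqref{eq:Ilip} yield
\[
(1-\delta)I(u)\le I(\pi(A_r))+L\tau_0+\omega,\qquad
I(\mu(A))\le I(u)+L\beta+\omega .
\]
When these bounds are combined, the terms not involving $\beta$ add up to at most
$\frac{16}9\omega+\frac43(\tau+\omega)+\omega\le7\tau$.
\end{proof}

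\section{Main result: Gaussian isoperimetry from $\eta$-mixing and
$\Psi$-dominance}\label{sec:main}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge16$, and
let $P$ be a probability measure on $\X^n$, as in \S\ref{sec:not}, with
$\|\Delta_n\|_\infty\le H$. Let $K\ge1$, $0<\eps\le1$ and
\[
r\ \ge\ r_0=(HK\Lambda_n/\eps)^C .
\]
Then every set $A$ with $P(A)\ge e^{-K}$ satisfies
\begin{equation}\label{eq:main}
P(A_r)\ \ge\ \min\Big\{1-e^{-K},\
\Phi\Big(\Phi^{-1}(P(A))+\frac r{\sigma(P)+\eps\sqrt n}\Big)\Big\}.
\end{equation}
The fattening may be taken in the Hamming metric or in any $\Psi$-dominated
metric. In both cases $\sigma(P)\le\frac12H\sqrt n$ is defined with the Hamming metric.
\end{thm}

\begin{rem}
The proof repeatedly doubles the length of an interval, at a small loss each
time. Such recursions are familiar from spectral gap estimates for spin
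and particle systems; see Bertini, Cancrini and Cesi~\cite{BCC}.
\end{rem}

\begin{proof}
By~\eqref{eq:subham} we may work with the Hamming metric. Put $B=HK\Lambda_n/\eps$.
If $r_0\ge n$, then $A_r=\X^n$. So we may assume that $n$ exceeds any prescribed
absolute power of $B$.

\emph{Parameters.} Let $\delta=c_0\eps/H$, where the absolute constant
$c_0\le\frac1{10}$ is chosen at the end. The constants implicit in $O(\cdot)$
below are absolute and do not depend on $c_0$. Put
\[
\delta_1=\frac\delta{\log n},\qquad L=10\sqrt{K+\log n},\qquad
\tau_0=e^{-2L^2},\qquad p=\Big\lceil\frac{5L^3}{\delta^4\delta_1}\Big\rceil^2 .
\]
Then $\omega=\varphi(L)$ satisfies $n^{100}\tau_0\le\omega\le e^{-50K}n^{-50}$.
Choose $r_1\le B^C$ so that Corollary~\ref{cor:cut} gives
$(r_1,\delta_1,\tau_0)$-comparability for at most $p$ intervals in sequences of
length at most $2n$. Finally, put
\[
k=\lceil r_1/\delta_1\rceil^2,\qquad s=H\sqrt k,\qquad w=s/\delta^2,\qquad
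a=4wL^2,\qquad R_0=a/\delta .
\]
The numbers $p$, $k$ and $R_0$ are at most $B^C$, and $r_1\le\delta_1R_0$.

Append constant coordinates to reach a length $n'=2^mpk\in[n,2n)$. This changes
neither $\sigma(P)$ nor the assertion. Divide $[1,n']$ into \emph{blocks} of length
$k$. For $0\le l\le m$, divide it also into \emph{level-$l$ intervals} of length
$2^lpk$. For any such interval $J$, set
\[
V_J^2=\sum_{\text{blocks }J'\subset J}\sigma(P_{J'})^2+C_1\delta^2H^2|J| .
\]
This quantity is additive in $J$. The choice of $p$ and Lemma~\ref{lem:blocks} give
\begin{equation}\label{eq:V}
\frac{V_J}{R_0}\ge\frac{\delta s\sqrt p}{R_0}\ge\frac L{\delta_1},\qquad
V_{[1,n']}\le\sigma(P)+O(\delta H\sqrt n).
\end{equation}

\emph{Recursion.} We claim that for every level-$l$ interval $J$, the marginal
$P_J$ satisfies
\begin{equation}\label{eq:rec}
\Iso\big(R_0+2(l+1)r_1,\ \ \kappa_lV_J/R_0,\ \ 14\cdot49^l\omega\big),
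\end{equation}
where $\kappa_l\ge1$, $\kappa_0=1+O(\delta)$ and
$\kappa_{l+1}=(1+O(\delta_1))\kappa_l$. Since $2^m\le n$, these relations give
$\kappa_l=1+O(\delta)$ for all $l\le m$. In particular, every value of $S$ below
is $O(H\sqrt n)$. Thus $S+L\le n^2$ and $(S+L)\tau_0\le\omega$.

For $l=0$, apply Lemma~\ref{lem:many} to the marginals on the $p$ blocks of $J$,
which are $s$-subgaussian by Lemma~\ref{lem:blocks}. Here $V=V_J$,
$e^{-a/(2w)}=\tau_0$ and $4w\le R_0\le\delta V_J$. By~\eqref{eq:V}, the product of
these marginals satisfies $\Iso(R_0,(1+O(\delta))V_J/R_0,2\omega)$.
Corollary~\ref{cor:cut} and Lemma~\ref{lem:transfer} now give~\eqref{eq:rec}.

For the inductive step, apply Lemma~\ref{lem:two} to the marginals on the two
halves of $J$. Then return to $P_J$ by Corollary~\ref{cor:cut} and
Lemma~\ref{lem:transfer}. The new value of $S$ is
\[
(1-\delta_1)^{-2}\big(\kappa_lV_J/R_0+3L\big)+L\ \le\ (1+O(\delta_1))\,\kappa_lV_J/R_0 ,
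\]
again by~\eqref{eq:V}. This proves~\eqref{eq:rec}.

\emph{Conclusion.} At level $m$ we find that $P$ satisfies $\Iso(R,S,\tau)$ with
\[
R=(1+O(\delta))R_0,\qquad \tau\le14n^6\omega,\qquad
R(S+L)\le\sigma(P)+O(\delta H\sqrt n).
\]
Let $h=1/(S+L)$, so that $n^{-2}\le h\le1$. Let $E$ be a set with
$e^{-K}\le P(E)\le1-e^{-K}$, and put $z=\Phi^{-1}(P(E))$. Then $|z|\le\sqrt{2K}$, and
$\varphi\ge e^{-4K}$ on $[z,z+h]$. The error term in~\eqref{eq:shift} is at most
$n^7\omega\le\delta he^{-4K}$. Hence
\[
\Phi^{-1}(P(E_R))\ge\Phi^{-1}(P(E))+(1-\delta)h .
\]
Take $r_0\ge R/\delta$. If $P(A_r)<1-e^{-K}$, we may apply this inequality to
$A,A_R,A_{2R},\dots$, a total of $\lfloor r/R\rfloor\ge(1-\delta)r/R$ times. We obtain
\[
\Phi^{-1}(P(A_r))-\Phi^{-1}(P(A))\ge\frac{(1-\delta)^2r}{R(S+L)}
\ge\frac r{\sigma(P)+O(c_0\eps\sqrt n)} .
\]
A sufficiently small $c_0$ gives~\eqref{eq:main}.
\end{proof}

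\section{Applications}\label{sec:app}
\subsection{The concentration function}

Let $\alpha(r)=\sup\{1-P(A_r):P(A)\ge\frac12\}$, taken in the Hamming metric or in
a $\Psi$-dominated metric. Put $\bar\sigma=\frac12H\sqrt n$.

\begin{cor}\label{cor:alpha}
Let $P\in\M_n(H)$ and $0<\eps\le1$. For all $r\ge(H\Lambda_n/\eps)^C$,
\[
\alpha(r)\le\bar\Phi\big((1-\eps)\,r/\bar\sigma\big).
\]
\end{cor}
\begin{proof}
Put $x=r/\bar\sigma$. For $v\ge0$ we have
$\bar\Phi(v)\ge\varphi(v+1)\ge e^{-(v+2)^2/2}$. If $x\le4/\eps$, apply
Theorem~\ref{thm:main} with $K=18/\eps^2$ and with $\eps/2$ in place of $\eps$.

If $x>4/\eps$, use the fact that $P$ is $\bar\sigma$-subgaussian. For
$P(A)\ge\frac12$, the lower tail bound for $d(X,A)$ shows that its mean is at most
$\bar\sigma\sqrt{2\log2}<2\bar\sigma$. The upper tail bound then gives
$\alpha(r)\le e^{-(x-2)^2/2}\le\bar\Phi(x-4)\le\bar\Phi((1-\eps)x)$.
\end{proof}

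\begin{rem}
To recover~\eqref{eq:kon}, take $\eps=\frac1{10}$ and suppose that the threshold is
at most $\bar\sigma$, as it is for an $\eta$-mixing family and large $n$.
Integrating the corollary shows that the mean and a median of a $1$-Lipschitz $f$
differ by at most $0.95\bar\sigma$. The right side of~\eqref{eq:kon} exceeds $1$
unless $t\ge2.35\bar\sigma$. For such $t$, the corollary bounds the left side by
$2\bar\Phi(t/(2\bar\sigma))\le e^{-t^2/(2nH^2)}$.
\end{rem}

\subsection{The constant is optimal for each nondegenerate family}

\begin{thm}\label{thm:sharp}
Let $P_n\in\M_n(H)$ with $H$ fixed, and suppose that $\sigma_n=\sigma(P_n)$
satisfies $\liminf\sigma_n/\sqrt n>0$. Use the Hamming metric, and fix $0<u<1$.
\begin{itemize}
\item[(a)] For every $x>0$,
\[
\lim_{n\to\infty}\ \inf\{P_n(A_{x\sigma_n}):P_n(A)\ge u\}=\Phi(\Phi^{-1}(u)+x).
\]
In particular, the concentration functions satisfy
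$\alpha_n(x\sigma_n)\to\bar\Phi(x)$.
\item[(b)] Let $r_n=o(\sqrt n)$ and $\log r_n/\log\Lambda_n\to\infty$. Every sequence
of sets $A^{(n)}$ with $P_n(A^{(n)})\to u$ satisfies
\[
\liminf_{n\to\infty}\ \frac{\sigma_n}{r_n}\,
P_n\big(A^{(n)}_{r_n}\setminus A^{(n)}\big)\ge I(u),
\]
and for some such sequence the limit equals $I(u)$.
\end{itemize}
\end{thm}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:main}. Fix a large $K$, let
$n\to\infty$, and then let $\eps\to0$.

For the upper bounds, choose $1$-Lipschitz functions $f_n$ with median $0$ and
$\Var f_n/\sigma_n^2\to1$. The variables $f_n/\sigma_n$ have uniformly subgaussian
tails, so any subsequential limit $Y$ in distribution has variance $1$. Apply the
lower bound in (a) to $\{f_n\le0\}$ and to $\{f_n\ge0\}$. It shows that each of the
events $\{Y>x\}$ and $\{Y<-x\}$ has probability at most $\bar\Phi(x)$, for every
$x>0$. Since $\E Y^2\ge1$, these must all be equalities. Thus $f_n/\sigma_n$ is
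asymptotically standard normal.

The $r$-fattening of $\{f_n\le y\}$ lies in $\{f_n\le y+r\}$. Put $z=\Phi^{-1}(u)$.
Taking $y=(z+\gamma)\sigma_n$ and letting $\gamma\downarrow0$ proves (a).

For (b), the interval $(z\sigma_n,(z+\gamma)\sigma_n]$ contains
$\lfloor\gamma\sigma_n/r_n\rfloor$ disjoint intervals $(y,y+r_n]$. The probability
that $f_n$ falls in the least likely of them is at most
\[
(1+o(1))\,\frac{r_n}{\sigma_n}\cdot\frac{\Phi(z+\gamma)-\Phi(z)}\gamma .
\]
Take $A^{(n)}=\{f_n\le y\}$ for that interval, and let $\gamma\to0$ slowly with $n$.
\end{proof}

\subsection{Three examples}\label{sec:ex}

\emph{Bounded martingale differences are not enough.} Let
$\ell=\lfloor\sqrt n/\log n\rfloor$. Let the first $n-2\ell$ coordinates be
independent uniform signs, and let $Y$ be the final value of their partial sums,
stopped on hitting $\pm\ell$. Let the last $2\ell$ coordinates consist of $\ell+Y$
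plus signs followed by minus signs. If one of the random signs is changed and the
later ones are kept, the two stopped walks remain ordered and their means differ
by at most $2$. So~\eqref{eq:mart} holds with $3$ in place of $H$, and the measure
is $\frac32\sqrt n$-subgaussian.

Let $A$ be the set of points of the support with $Y=\ell$. Then
$P(A)\to\frac12$, but
\[
P(A_\ell\setminus A)\le P\{|Y|<\ell\}\le Ce^{-(\log n)^2/C}.
\]
An inequality like~\eqref{eq:main} would force this shell to have mass of order at
least $1/\log n$.

\emph{A lower bound on $r$ is needed.} The uniform measure on binary strings of even
parity has $\|\Delta_n\|_\infty=2$. Every subset $A$ of its support has $P(A_1)=P(A)$.

\emph{The term $1-e^{-K}$ is needed.} For independent Bernoulli$(\eps^2)$
coordinates, the Efron--Stein inequality gives $\sigma(P)\le\eps\sqrt n$. Let
$A=\{\sum_ix_i\le n/4\}$ and $r=n/2$. For small $\eps$ we have $P(A)\ge\frac12$ and
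\[
1-P(A_r)\ge\eps^{2n}>e^{-n/(32\eps^2)}\ge\bar\Phi\Big(\frac r{\sigma(P)+\eps\sqrt n}\Big).
\]

\section{Discussion}\label{sec:disc}

In~\eqref{eq:kon}, the mixing norm sets the scale of the deviations. In
Theorem~\ref{thm:main} it sets only the threshold $r_0$, and the scale is the spread
constant. For a nondegenerate $\eta$-mixing family, the asymptotic Hamming
isoperimetric problem for sets of fixed measure thus reduces to maximizing a
variance.

The theorem has limits. We have not tried to optimize the exponent $C$. The
threshold is below $n$ only when $H$, $K$ and $1/\eps$ are at most small powers of
$n$. In particular, we gain nothing for deviations of order $n$, where the known
exponent $2t^2/(nH^2)$ remains slightly better than that of
Corollary~\ref{cor:alpha}. Finally, the only superlogarithmic loss comes from the
bisection in the proof of Theorem~\ref{thm:fresh}. We do not know whether
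$\Lambda_n$ can be replaced by $\log n$, or by a constant.

\end{document}
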